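\documentclass[onecolumn,amsmath,amssymb,pra,nofootinbib]{revtex4}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\square$}
\newenvironment{proof}{\noindent{\em Proof.\ }}{\qed\vspace{2ex}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\N}{{\cal N}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Quantum Capacity at the Zero of the Hashing Bound\\
and the Structure of More Capable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
By the hashing bound, a channel has positive quantum capacity if some input
has positive coherent information. The borderline case is settled here for all
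finite-dimensional channels. If the coherent information of a full rank input
is exactly zero, then either the channel is both degradable and antidegradable,
or the channel and its complement both have positive quantum capacity. It follows
that a channel and its complement both have zero quantum capacity if and only if
each is a degraded version of the other. It also follows that every Pauli channel
whose noise entropy is exactly one bit per qubit has positive capacity, unless it
is a stabilizer basis measurement followed by a Pauli operator. For more capable
channels, one input to a single channel use therefore decides whether the private
and quantum capacities are positive. In contrast, we construct a more capable
channel whose capacities exceed their single letter expressions.
\end{abstract}

\maketitle

\section{Introduction}

A basic problem of quantum information theory is to decide which noisy channels
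can carry quantum information at a positive rate. The standard sufficient
condition is the hashing bound, which says that the coherent information of any
input is an achievable rate \cite{bdsw,lloyd,shor,devetak}. This condition is not
necessary. Shor, Smolin and DiVincenzo \cite{ss,dss} discovered that the qubit
depolarizing channel still has positive capacity at the noise level where the
hashing bound reaches zero.

The same effect was later found for many other channels, by means of repetition
codes \cite{ss07,fw} and permutation invariant codes \cite{bl}. Recently Das
\cite{das} gave an analytic sufficient condition, based on the Hessian of the
coherent information. Each of these results needs a code adapted to the channel or
an inequality between its parameters. To our knowledge, no argument was available
that covers all channels, or even all Pauli channels. Moreover, the hashing bound
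is exactly tight at low noise \cite{lownoise,maofang}, so a general argument must
use something particular to rate zero.

A natural setting for this question was introduced by Watanabe \cite{watanabe}.
He called a channel {\em more capable} if its complementary channel has zero
quantum capacity, and {\em less noisy} if the complementary channel has zero
private capacity. He proved that the private and quantum capacities agree on the
first class, and that they have a single letter formula on the second. A channel
is more capable exactly when its coherent information is nonnegative for all inputs
and block lengths. Hence an input with zero coherent information is an equality
case of the inequality that defines the class.

Two problems about this class arise at once. The first is to find its equality
cases, and in particular the channels for which neither the receiver nor the
environment has positive quantum capacity. Singh and Datta \cite{sd1,sd2}, building
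on \cite{siddhu}, showed that such channels are not generic. They have been
classified when both outputs are PPT \cite{mhs}, and within a family of convolution
channels \cite{conv}. The general case cannot be reduced to the PPT and
antidegradable cases, since other channels of zero capacity exist \cite{zw}.
The second problem is whether the single letter formula extends from the less noisy
class to the more capable class.

In this paper we solve both problems. Our main result concerns a channel with zero
coherent information at a full rank input. We prove that its capacity vanishes only
if the receiver and the environment can simulate each other exactly. Thus the effect
found by Shor and Smolin occurs for every channel at such a point, unless the
channel is equivalent to its environment in this sense.

The reason is that, at rate zero, the fluctuations of a long block favor the
receiver half of the time. Apart from a commutative case, the channel can therefore
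simulate an erasure channel with erasure probability $1/2$. The erasure channel then
activates the original channel by the mechanism of Smith and Yard \cite{sy}, unless
the two outputs have the same entropies in the presence of every reference system.
We show that the latter forces the two outputs to be equivalent.

Section \ref{sec:pre} fixes notation and recalls the known results that we use.
Section \ref{sec:main} states the theorems and their consequences, and
Section \ref{sec:proof} proves them. Section \ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:pre}

All systems are finite dimensional, and $\log$ is to base two. An isometry
$U:{\cal H}_A\to{\cal H}_B\otimes{\cal H}_E$ defines the complementary channels
\[
\N_B(\rho)=\Tr_E[U\rho U^*],\qquad \N_E(\rho)=\Tr_B[U\rho U^*].
\]
We always restrict the output space of a channel $\N$ to the support of $\N(I)$.
Full rank inputs then have invertible outputs. For a positive operator we write
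$H(\rho)=-\Tr\rho\log\rho$, and $h$ is the binary entropy. For a bipartite state we
write $I(F;C)=H(F)+H(C)-H(FC)$ and $I(F\rangle C)=H(C)-H(FC)$. The projector onto
the maximally entangled vector $\ket{\Phi_k}\in\mathbb{C}^k\otimes\mathbb{C}^k$
is $\Phi_k$.

The coherent information is $I_c(A\rangle B)_\rho=H(\N_B(\rho))-H(\N_E(\rho))$.
It vanishes on pure inputs and changes sign when $B$ and $E$ are exchanged.
The quantum and private capacities are \cite{lloyd,shor,devetak,cwy}
\begin{eqnarray*}
Q(\N_B)=\sup_n\frac1n Q^{(1)}(\N_B^{\otimes n}),&\quad&
Q^{(1)}(\N_B)=\max_\rho I_c(A\rangle B)_\rho,\\
C_p(\N_B)=\sup_n\frac1n C_p^{(1)}(\N_B^{\otimes n}),&\quad&
C_p^{(1)}(\N_B)=\max\,[I(X;B)-I(X;E)],
\end{eqnarray*}
where the last maximum is over ensembles of mixed inputs with classical label $X$.
The channel $\N_B$ is more capable if $Q(\N_E)=0$, and less noisy if $C_p(\N_E)=0$.
By \cite{watanabe}, a more capable channel satisfies $C_p^{(1)}=Q^{(1)}$ and $C_p=Q$,
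and a less noisy channel also satisfies $Q=Q^{(1)}$.

The channel $\N_B$ is degradable if $\N_E={\cal D}\circ\N_B$ for some channel
${\cal D}$, and antidegradable if $\N_E$ is degradable \cite{ds}. Antidegradable
channels have $C_p=Q=0$. If all outputs of $\N_B$ commute with each other, then $\N_B$
is a measurement. The environment holds a copy of the outcome, so $\N_B$ is
antidegradable. A channel is PPT if its Choi matrix has positive partial transpose,
and such a channel has $Q=0$ \cite{binding}.

We need two more known results. The first is the decoupling theorem
\cite[Theorem 3.3]{dbwr}. Let $\dim{\cal H}_R=r\ge k$, let
$P:{\cal H}_R\to\mathbb{C}^k$ satisfy $PP^*=I$, and put $K_W=\sqrt{r/k}\,PW$ for a
Haar random unitary $W$ on ${\cal H}_R$. For every $\varphi_{RE}\ge0$ of trace at
most one and every full rank state $\sigma_E$,
\begin{equation}
\label{eq:decoupling}
\Ex\left\|K_W\varphi_{RE}K_W^*-\frac Ik\otimes\varphi_E\right\|_1
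\le\left(k\,\Tr\big[(\sigma_E^{-1/4}\varphi_{RE}\,\sigma_E^{-1/4})^2\big]\right)^{1/2}.
\end{equation}
The second is Takesaki's theorem \cite{takesaki}. Let $\tau$ be a full rank state,
and let ${\cal A}$ be a unital $*$-algebra of matrices that is invariant under
$Y\mapsto\tau^{it}Y\tau^{-it}$ for all real $t$. Then there is a unital completely
positive map ${\cal E}$ from the full matrix algebra onto ${\cal A}$ such that
$\Tr\,\tau{\cal E}(Y)=\Tr\,\tau Y$ and ${\cal E}(aYb)=a{\cal E}(Y)b$ for
$a,b\in{\cal A}$.

\section{Main Statements}
\label{sec:main}

\begin{definition}
The channel $\N_B$ is {\em equivalent to its environment} if it is both degradable
and antidegradable.
\end{definition}

Examples are the completely dephasing channel and the erasure channel with erasure
probability $1/2$. The condition involves only one channel use, and it is a
semidefinite feasibility problem. Our main result is the following.

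\begin{theorem}
\label{thm:main}
Suppose that $I_c(A\rangle B)_\rho=0$ for some full rank state $\rho$. Then the
following three conditions are equivalent.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $Q(\N_B)=0$.
\item $Q(\N_E)=0$, i.e., $\N_B$ is more capable.
\item $\N_B$ is equivalent to its environment.
\end{enumerate}
\end{theorem}

Tensor powers of a more capable channel, and their restrictions to input subspaces,
are more capable. Theorem \ref{thm:main} therefore gives all the equality cases.
For a more capable channel and any state $\rho$ on ${\cal H}_A^{\otimes n}$, we have
$I_c(A^n\rangle B^n)_\rho=0$ if and only if the restriction of $\N_B^{\otimes n}$ to
the support of $\rho$ is equivalent to its environment.

\begin{corollary}
\label{cor:general}
Let $\N_B$ be any channel, and let $\rho$ be any full rank input.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
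\item If $I_c(A\rangle B)_\rho\ge0$, then $Q(\N_B)>0$ unless $\N_B$ is equivalent to
its environment.
\item $Q(\N_B)=Q(\N_E)=0$ if and only if $\N_B$ is equivalent to its environment.
\item If $\N_B$ is more capable, then $C_p(\N_B)=Q(\N_B)$ is positive if and only if
$I_c(A\rangle B)_\rho>0$.
\end{enumerate}
\end{corollary}

In particular, suppose that $Q^{(1)}(\N_B)=0$ and that this value is attained at a full
rank input. Then $Q(\N_B)>Q^{(1)}(\N_B)$ unless $\N_B$ is equivalent to its
environment. For states, we obtain the borderline case of the hashing inequality
of \cite{dw}.

\begin{corollary}
\label{cor:state}
Let $\psi_{RBE}$ be pure with $I(R\rangle B)\ge0$. Then entanglement can be distilled
from $\psi_{RB}$ at a positive rate with one-way communication from $R$ to $B$, unless
$\psi_{RB}$ and $\psi_{RE}$ can be converted into each other by channels $B\to E$ and
$E\to B$.
\end{corollary}

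For Pauli channels the exceptions can be listed. Let $W_g$, $g\in\mathbb{F}_2^{2m}$,
be the Hermitian Pauli operators on $m$ qubits.

\begin{corollary}
\label{cor:pauli}
Let $\N_B(\rho)=\sum_g p_gW_g\rho W_g$ with $H(p)\le m$. Then $Q(\N_B)=0$ if and only
if $p$ is uniform on a coset of a subgroup of $2^m$ labels whose Pauli operators
commute.
\end{corollary}

For one qubit, the only exceptions are the six distributions with two probabilities
equal to $1/2$. The set $\{Q>0\}$ is open, because $Q$ is a supremum of continuous
functions. Hence every other point with $H(p)=1$ has a neighborhood of positive
capacity, and this neighborhood contains channels with $H(p)>1$.

The next theorem shows that one noncommutative equality case, at any block length,
constrains the whole channel.

\begin{theorem}
\label{thm:collapse}
Let $\N_B$ be more capable, and let $\rho$ be a state on ${\cal H}_A^{\otimes n}$ with
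$I_c(A^n\rangle B^n)_\rho=0$. Suppose that the outputs $\N_B^{\otimes n}(\sigma)$, for
states $\sigma$ supported in the support of $\rho$, do not all commute. Then $\N_B$ is
less noisy, and hence $C_p(\N_B)=Q(\N_B)=Q^{(1)}(\N_B)$.
\end{theorem}

Some assumption on $\rho$ is needed, since pure inputs always give zero and the two
classes are different \cite{watanabe}. Our last result shows that the single letter
formula does fail in the larger class.

\begin{theorem}
\label{thm:nonadd}
There is a more capable channel $\N_B$, whose complement is PPT, such that
\[
C_p(\N_B)=Q(\N_B)\ge\tfrac12Q^{(1)}(\N_B^{\otimes2})>Q^{(1)}(\N_B)=C_p^{(1)}(\N_B).
\]
\end{theorem}

\section{Proof of Theorems}
\label{sec:proof}

\subsection{Properties of channels with zero coherent information}

We call a state on $FC$ {\em attainable} with $\N_B$ if it lies in the closed convex
hull of the states
\[
(\id_F\otimes{\cal D}\circ\N_B^{\otimes n})(\omega_{FA^n}),
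\]
where $n$, the state $\omega$ and the channel ${\cal D}:B^n\to C$ are arbitrary.
Attainability is preserved by tensor products, and by local operations with classical
communication from $F$ to $C$. The quantity $I(F\rangle C)$ is continuous and convex,
and it does not increase under channels on $C$. Therefore
\begin{equation}
\label{eq:attainable}
Q(\N_B)=0\quad\Longrightarrow\quad I(F\rangle C)\le0\ \mbox{ for every attainable state.}
\end{equation}
We say that $\N_B$ {\em reaches fidelity one half} if, for every $k$, some attainable
state $\tau$ on $\mathbb{C}^k\otimes\mathbb{C}^k$ satisfies $\Tr\,\tau\Phi_k\ge1/2$.

For a full rank input $\rho$, define
\[
L_\rho=I\otimes\log\N_E(\rho)-\log\N_B(\rho)\otimes I,
\]
and let $Z_\rho$ be the outcome of measuring $L_\rho$ in the state $U\rho U^*$. Its mean
is $I_c(A\rangle B)_\rho$. The first proposition is a one-shot form of the second order
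achievability bounds of \cite{bdl,tbr}. We include a proof because we need a bound that
is uniform in the input.

\begin{proposition}
\label{prop:oneshot}
For every full rank $\rho$, every $k$ and every real $t$, there is an attainable state
$\tau$ with
\[
\Tr\,\tau\Phi_k\ge\Pr[Z_\rho\ge t]-2(k2^{1-t})^{1/4}.
\]
\end{proposition}

\begin{proof}
Put $p=\Pr[Z_\rho\ge t]$ and $\delta=(k2^{1-t})^{1/2}$. We may assume $p>2\sqrt\delta$.
Let $\ket\psi_{RBE}$ be obtained by applying $U$ to a purification of $\rho$ with
$\dim{\cal H}_R\ge k$. Write $\psi_E=\sum_e\mu_e\proj e$, and let $\Pi_e$ be the spectral
projector of $\psi_B$ for the eigenvalues at most $2^{-t}\mu_e$. Then
$\Pi=\sum_e\Pi_e\otimes\proj e$ is the projector onto $\{L_\rho\ge t\}$, and
$\ket\varphi=\Pi\ket\psi$ satisfies
$\langle\varphi|\varphi\rangle=\langle\varphi|\psi\rangle=p$.

The operators $\psi_e=\bra e\psi_{BE}\ket e$ are positive, with $\Tr\,\psi_e=\mu_e$ and
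$\sum_e\psi_e=\psi_B$. The marginals of $\psi_E^{-1/4}\ket\varphi$ on $RE$ and on $B$ have
the same nonzero spectrum, and the marginal on $B$ is $\sum_e\mu_e^{-1/2}\Pi_e\psi_e\Pi_e$.
Since $\Pi_e\le\Pi_f$ whenever $\mu_e\le\mu_f$, we get
\begin{eqnarray*}
\Tr\big[(\psi_E^{-1/4}\varphi_{RE}\,\psi_E^{-1/4})^2\big]
&\le&2\sum_{e,f:\,\mu_e\le\mu_f}(\mu_e\mu_f)^{-1/2}\,\Tr[\Pi_e\psi_e\Pi_e\psi_f]\\
&\le&2\sum_e\mu_e^{-1}\Tr[\psi_e\Pi_e\psi_B\Pi_e]\ \le\ 2^{1-t}.
\end{eqnarray*}
Thus the trace norm $\delta_W$ in Eq.~(\ref{eq:decoupling}) satisfies $\Ex\,\delta_W\le\delta$.

Put $\ket{a_W}=K_W\ket\psi$ and $\ket{b_W}=K_W\ket\varphi$. Let $f_W$ be the largest
overlap with $\Phi_k$ that can be obtained from the unnormalized state $\proj{a_W}$ by a
channel $B\to\mathbb{C}^k$. It is a continuous function of $W$. By Uhlmann's theorem, and
because the squared Bures distance is at most the trace norm distance, there are an
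isometry $T$ on $B$ and a vector $\ket\chi$ with
$\|T\ket{b_W}-\ket{\Phi_k}\ket\chi\|^2\le\delta_W$. The operator
$\Gamma=T^*(\Phi_k\otimes I)T$ satisfies $0\le\Gamma\le I$,
$\bra{b_W}(I-\Gamma)\ket{b_W}\le\delta_W$ and $\bra{a_W}\Gamma\ket{a_W}\le f_W$.
Inserting $I=\Gamma+(I-\Gamma)$ gives
\[
|\langle b_W|a_W\rangle|\le\|b_W\|\sqrt{f_W}+\sqrt{\delta_W}\,\|a_W\|.
\]
We average this inequality, using $\Ex\,K_W^*K_W=I$ and the Cauchy--Schwarz inequality.
The result is $p\le\sqrt{p\,\Ex f_W}+\sqrt\delta$, so that $\Ex f_W\ge p-2\sqrt\delta$.
Since $\Ex\|a_W\|^2=1$, some $W$ has $a_W\ne0$ and $f_W\ge(p-2\sqrt\delta)\|a_W\|^2$.
The normalized vector $a_W$ arises by applying $U$ to a pure state on
$\mathbb{C}^k\otimes{\cal H}_A$, so the decoded state is attainable.
\end{proof}

\begin{proposition}
\label{prop:half}
Suppose that $Q(\N_B)=0$ and that $I_c(A\rangle B)_\rho=0$ for a full rank $\rho$. Then at
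least one of the following holds.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $\N_B$ reaches fidelity one half.
\item All outputs of $\N_B$ commute with each other, and so do all outputs of $\N_E$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that (a) holds if there are full rank states $\rho_j$ such that
\begin{equation}
\label{eq:criterion}
\sup_j\|L_{\rho_j}\|<\infty,\qquad v_j:=\mathrm{Var}\,Z_{\rho_j}>0,\qquad
I_c(A\rangle B)_{\rho_j}/v_j\to0.
\end{equation}
The $v_j$ are bounded, so we can choose integers $n_j$ such that $s_j=\sqrt{n_jv_j}\to\infty$
and $s_jI_c(A\rangle B)_{\rho_j}/v_j\to0$. For the input $\rho_j^{\otimes n_j}$, the variable
$Z$ is a sum of $n_j$ independent, uniformly bounded variables. Its standard deviation is
$s_j$ and its mean is $o(s_j)$. The Lindeberg central limit theorem gives
$\Pr[Z\ge t]\to1/2$ for every fixed $t$. We apply Proposition \ref{prop:oneshot} to
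$\N_B^{\otimes n_j}$, and let $j\to\infty$ and then $t\to\infty$. Since the set of attainable
states is compact, (a) follows.

If $L_\rho U\ne0$, then $Z_\rho$ has mean zero and positive variance, and the constant
sequence $\rho_j=\rho$ satisfies Eq.~(\ref{eq:criterion}). From now on we assume $L_\rho U=0$.

Fix bases and identify vectors in ${\cal H}_B\otimes{\cal H}_E$ with matrices. The range of
$U$ becomes a space ${\cal V}$ of matrices. If $U\ket u=x$ and $U\ket v=y$, then
\[
\N_B(\ket u\bra v)=xy^*,\qquad \N_E(\ket u\bra v)^T=y^*x.
\]
Put $\beta=\N_B(\rho)$ and $\eta=\N_E(\rho)^T$. The assumption $L_\rho U=0$ says that
\begin{equation}
\label{eq:flat}
\beta x=x\eta\qquad(x\in{\cal V}).
\end{equation}
Consequently $\beta xy^*=x\eta y^*=xy^*\beta$. So $\beta$ commutes with every $\N_B(X)$, and in
the same way $\N_E(\rho)$ commutes with every $\N_E(X)$.

We next show that the Hessian of the coherent information vanishes at $\rho$. The function
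$f(\sigma)=H(\N_B(\sigma))-H(\N_E(\sigma))$ is homogeneous of degree one on positive operators.
It is nonpositive because $Q(\N_B)=0$, so $\rho$ is an interior maximum. By the commutation
relations just obtained, for Hermitian $X$,
\[
f(\rho+\varepsilon X)=-\frac{\varepsilon^2}{2\ln2}\,[g_B(X)-g_E(X)]+O(\varepsilon^3),
\]
where $g_B(X)=\Tr[\N_B(X)\N_B(X)^*\N_B(\rho)^{-1}]$ and $g_E$ is defined likewise. Hence
$g_B\ge g_E$ on Hermitian operators. The commutation relations also give
$g(X_1+iX_2)=g(X_1)+g(X_2)$ for Hermitian $X_1,X_2$ and $g=g_B,g_E$. Thus $g_B-g_E$ is a positive
semidefinite form on all operators.

Write $\rho=\sum_i\proj{u_i}$ with orthogonal unnormalized vectors $u_i$, and put $x_i=U\ket{u_i}$.
Then $\beta=\sum_ix_ix_i^*$ and $\eta=\sum_ix_i^*x_i$. By Eq.~(\ref{eq:flat}),
\[
\sum_{i,j}g_B(\ket{u_i}\bra{u_j})=\sum_i\Tr[x_i\eta x_i^*\beta^{-1}]=1,\qquad
\sum_{i,j}g_E(\ket{u_i}\bra{u_j})=\sum_j\Tr[x_j^*\beta x_j\eta^{-1}]=1.
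\]
The positive semidefinite form $g_B-g_E$ therefore vanishes on a basis, and so it is zero.

Now let $\sigma$ be any state and put $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon\sigma$.
We have shown that $I_c(A\rangle B)_{\rho_\varepsilon}=O(\varepsilon^3)$. Expanding the logarithms
and using Eq.~(\ref{eq:flat}), we find that $L_{\rho_\varepsilon}$ maps $x\in{\cal V}$ to
\[
\frac{\varepsilon}{\ln2}\,\beta^{-1}\big[x\,\N_E(\sigma)^T-\N_B(\sigma)\,x\big]+O(\varepsilon^2).
\]
Suppose that the bracket is nonzero for some $\sigma$ and $x$. Since $\rho$ has full rank,
\[
\Ex Z_{\rho_\varepsilon}^2=\Tr[\rho_\varepsilon U^*L_{\rho_\varepsilon}^2U]\ge c\,\varepsilon^2
\]
for some $c>0$ and all small $\varepsilon$. The ratio of the mean to the variance is then
$O(\varepsilon)$, and Eq.~(\ref{eq:criterion}) holds along $\varepsilon\to0$.

In the remaining case the bracket always vanishes. By linearity in $\sigma$, this means
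$xy^*z=zy^*x$ for all $x,y,z\in{\cal V}$. For $x,y,z,w\in{\cal V}$ we then have
\begin{eqnarray*}
(xy^*)(zw^*)&=&z(wx^*y)^*=z(yx^*w)^*=(zw^*)(xy^*),\\
(y^*x)(w^*z)&=&(wz^*y)^*x=(yz^*w)^*x=(w^*z)(y^*x),
\end{eqnarray*}
which is (b).
\end{proof}

The next proposition uses the entropy identity of Smith and Yard \cite{sy}, with the erasure
channel supplied by $\N_B$ itself. Its conclusion is that $\N_E$ is informationally degradable
in the sense of \cite{cls}; see \cite{hirche} for related orders.

\begin{proposition}
\label{prop:activation}
Suppose that $Q(\N_B)=0$ and that $\N_B$ reaches fidelity one half. Then
$I(F;B^n)\le I(F;E^n)$ for every $n$ and every state $\omega_{FA^n}$.
\end{proposition}

\begin{proof}
Let $G$ purify $\omega_{FA^n}$, and let $k>\dim G$. Twirling by $W\otimes\bar W$ gives an
attainable state $\lambda_k\Phi_k+(1-\lambda_k)I/k^2$ with $\lambda_k\ge1/2-k^{-2}$. Teleportation
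through this state implements the channel $X\mapsto\lambda_kX+(1-\lambda_k)(\Tr X)I/k$
\cite{teleport}. The sender embeds $G$ in $\mathbb{C}^k$ and teleports it. The receiver tests
whether the result lies in the embedded subspace, and outputs an erasure flag if it does not.

The maximally mixed term passes this test with probability $\dim G/k$. Along a subsequence
$k\to\infty$, the resulting channels therefore converge to an erasure channel with success
probability at least $1/2$. The receiver can lower this probability to $1/2$. Hence the state
obtained by sending $A^n$ through $\N_B^{\otimes n}$ and $G$ through the half erasure channel is
attainable. Since $FGB^nE^n$ is pure, Eq.~(\ref{eq:attainable}) gives
\begin{eqnarray*}
0&\ge&\tfrac12I(F\rangle GB^n)+\tfrac12I(F\rangle B^n)\\
&=&\tfrac12[H(FE^n)-H(E^n)+H(B^n)-H(FB^n)]\ =\ \tfrac12[I(F;B^n)-I(F;E^n)].
\end{eqnarray*}
\end{proof}

The last proposition converts equality of entropies into simulation. The second half of its proof
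is a standard argument from the theory of sufficiency \cite{petz,gj}.

\begin{proposition}
\label{prop:rigidity}
Let $\N_1,\N_2$ be channels with input $A$ such that
\[
H((\id_F\otimes\N_1)(\omega))=H((\id_F\otimes\N_2)(\omega))
\]
for every system $F$ and every state $\omega_{FA}$. Then $\N_2={\cal D}\circ\N_1$ and
$\N_1={\cal D}'\circ\N_2$ for some channels ${\cal D}$ and ${\cal D}'$.
\end{proposition}

\begin{proof}
By scaling, the hypothesis holds for all positive operators $\omega$. Take $k\ge3$, full rank states
$\sigma_1,\ldots,\sigma_k$, and numbers $t_1,\ldots,t_k>0$. For small $\xi\in\mathbb{C}^k$, the operator
\[
\omega(\xi)=\sum_{j=1}^k\big(\proj j+\xi_j\ket j\bra{j+1}+\bar\xi_j\ket{j+1}\bra j\big)\otimes t_j\sigma_j,
\]
with indices modulo $k$, is positive definite. Write its image under $\id\otimes\N_i$ as $M=M_0+M_1$,
where $M_0$ is the block diagonal part. We use $\Tr M_1=0$ and
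\[
x\ln x-x+1=\int_0^\infty\left[\ln\frac{s+1}{s+x}+\frac{x-1}{s+1}\right]ds.
\]
For small $\xi$ these give the convergent expansion
\[
\Tr M\ln M-\Tr M_0\ln M_0=\sum_{m\ge2}\frac{(-1)^m}{m}\int_0^\infty
\Tr\big[((s+M_0)^{-1}M_1)^m\big]\,ds.
\]
Regard this as a power series in $\xi$ and $\bar\xi$. The monomial $\xi_1\cdots\xi_k$ occurs only for
$m=k$, where it comes from the $k$ rotations of the cycle $1\to2\to\cdots\to k\to1$. Comparing its
coefficients for $i=1,2$, we see that
\begin{equation}
\label{eq:cycle}
\int_0^\infty\Tr\left[\frac{t_1\N_i(\sigma_1)}{s+t_1\N_i(\sigma_1)}\cdots
\frac{t_k\N_i(\sigma_k)}{s+t_k\N_i(\sigma_k)}\right]ds
\end{equation}
does not depend on $i$.

Let $z_1,\ldots,z_k>0$ have sum one. Set $t_k=1$, multiply Eq.~(\ref{eq:cycle}) by
$\prod_{j<k}t_j^{-z_j-1}$, and integrate over $t_1,\ldots,t_{k-1}$. After expansion in spectral
projectors, each scalar integrand is positive, so the order of integration can be changed. For
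$0<z<1$ and $x>0$ we have
\[
\int_0^\infty\frac{tx}{s+tx}\,t^{-z-1}dt=\frac{\pi}{\sin\pi z}\Big(\frac xs\Big)^z,\qquad
\int_0^\infty\frac{x}{s+x}\,s^{z-1}ds=\frac{\pi}{\sin\pi z}\,x^z.
\]
We apply the first formula for $j<k$ and the second for $j=k$, and obtain
\begin{equation}
\label{eq:words}
\Tr[\N_1(\sigma_1)^{z_1}\cdots\N_1(\sigma_k)^{z_k}]=\Tr[\N_2(\sigma_1)^{z_1}\cdots\N_2(\sigma_k)^{z_k}].
\end{equation}
By analytic continuation, Eq.~(\ref{eq:words}) holds for all complex $z_j$ with sum one. Inserting zero
exponents covers $k<3$.

Let ${\cal A}_i$ be the span of the products $\N_i(\sigma_1)^{z_1}\cdots\N_i(\sigma_k)^{z_k}$ whose complex
exponents have sum zero. It is a unital $*$-algebra. Let $a_1\in{\cal A}_1$ and $a_2\in{\cal A}_2$ be given
by the same linear combination of such products. Eq.~(\ref{eq:words}) shows that, for every full rank $\sigma$,
\[
\Tr[\N_1(\sigma)a_1]=\Tr[\N_2(\sigma)a_2],\qquad
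\Tr[\N_1(\sigma)a_1^*a_1]=\Tr[\N_2(\sigma)a_2^*a_2].
\]
By the second identity, $a_1=0$ if and only if $a_2=0$. So $\theta(a_2)=a_1$ defines a $*$-isomorphism from
${\cal A}_2$ to ${\cal A}_1$.

Fix a full rank $\sigma_0$ and put $\tau=\N_2(\sigma_0)$. The algebra ${\cal A}_2$ is invariant under conjugation
by $\tau^{it}$, so Takesaki's theorem provides a map ${\cal E}$ onto ${\cal A}_2$. For full rank $\sigma$, the
operator $c=\N_2(\sigma)^{1/2}\tau^{-1/2}$ lies in ${\cal A}_2$, and $\N_2(\sigma)=c\tau c^*$. Hence, for every $Y$,
\[
\Tr[\N_2(\sigma)Y]=\Tr[\tau\,{\cal E}(c^*Yc)]=\Tr[\N_2(\sigma){\cal E}(Y)]=\Tr[\N_1(\sigma)\,\theta({\cal E}(Y))].
\]
The map $\theta\circ{\cal E}$ is unital and completely positive, and its adjoint is the required channel
${\cal D}$. Exchanging the two indices gives ${\cal D}'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Condition (iii) implies (i) and (ii), since antidegradable channels have zero capacity. The hypothesis is
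symmetric in $B$ and $E$, so it remains to show that (i) implies (iii).

Assume (i). In case (b) of Proposition \ref{prop:half}, both $\N_B$ and $\N_E$ are measurements. Both are then
antidegradable, which is (iii).

In case (a), Proposition \ref{prop:activation} gives $I(F;B)\le I(F;E)$ for every $\omega_{FA}$. Suppose first
that $\omega_A=\rho$, and let $G$ purify $\omega_{FA}$. Since $H(GB)=H(FE)$ and $H(GE)=H(FB)$,
\[
[I(F;B)-I(F;E)]+[I(G;B)-I(G;E)]=2I_c(A\rangle B)_\rho=0.
\]
Both brackets are nonpositive, so both vanish. As $H(B)=H(E)$, we conclude that $H(FB)=H(FE)$ for every
extension of $\rho$.

To treat an arbitrary $\omega_{FA}$, we split $\rho$ as in \cite[Proposition 2]{watanabe}. Since $\rho$ has full
rank, there is $\lambda>0$ with $\rho-\lambda\omega_A=\sum_xq_x\proj{\phi_x}$ and $q_x\ge0$. Enlarge $F$ to $F'$ by
adding orthogonal vectors $\ket x$, and put
\[
\omega'=\lambda\,\omega_{FA}+\sum_xq_x\proj x\otimes\proj{\phi_x}.
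\]
This state is an extension of $\rho$ and is block diagonal in $F'$. Each pure input $\phi_x$ gives equal entropies
at $B$ and $E$. Therefore
\[
0=[H(F'B)-H(F'E)]_{\omega'}=\lambda\,[H(FB)-H(FE)]_\omega.
\]
Proposition \ref{prop:rigidity} now yields (iii). \qed

\subsection{Proof of the Corollaries}

{\em Corollary \ref{cor:general}.} Part (a) follows from the hashing bound if $I_c(A\rangle B)_\rho>0$, and from
Theorem \ref{thm:main} if $I_c(A\rangle B)_\rho=0$. For (b), if both capacities vanish then $I_c(A\rangle B)_\rho=0$,
and the theorem applies. The converse is antidegradability. For (c), a more capable channel has
$I_c(A\rangle B)_\rho\ge0$. If equality holds, the theorem gives $Q(\N_B)=0$. Otherwise the hashing bound gives
$Q(\N_B)>0$. \qed

{\em Corollary \ref{cor:state}.} Restrict $R$ to the support of $\psi_R$. Then $\ket\psi=(I\otimes U)\ket\phi_{RA}$
for an isometry $U$ and a vector $\phi$ of full Schmidt rank. If $\N_B$ is equivalent to its environment, then
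$\psi_{RB}$ and $\psi_{RE}$ can be converted into each other. Otherwise, by Corollary \ref{cor:general}(a), some
input to some $\N_B^{\otimes n}$ has positive coherent information. A local filter on $R^n$ turns $\phi^{\otimes n}$
into a purification of this input with positive probability. The holder of $R^n$ announces the blocks on which the
filter succeeded, and hashing \cite{dw} is applied to those blocks. \qed

{\em Corollary \ref{cor:pauli}.} For a distribution of the stated form, $\N_B$ is a measurement in a stabilizer basis
followed by a Pauli operator, so $Q(\N_B)=0$. Conversely, suppose that $Q(\N_B)=0$. The maximally mixed input has
coherent information $m-H(p)$. Hence $H(p)=m$, and $\N_B$ is degradable by Theorem \ref{thm:main}.

Let $S$ be the support of $p$. Take distinct $g,g'\in S$, and put $a=g+g'$ and $\sigma_\pm=(I\pm W_a)/2^m$. Then
$\N_B(\sigma_\pm)=(I\pm\lambda W_a)/2^m$, where $\lambda$ is the $p$-average of the sign with which $W_f$ commutes
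with $W_a$. The entries of $\N_E(X)$ are $\sqrt{p_fp_{f'}}\,\Tr[W_fXW_{f'}]$. So $\N_E(\sigma_\pm)$ is block diagonal,
and its block on $\{g,g'\}$ is
\[
\begin{pmatrix}p_g&\pm c\sqrt{p_gp_{g'}}\\ \pm\bar c\sqrt{p_gp_{g'}}&p_{g'}\end{pmatrix},\qquad|c|=1.
\]
These two blocks have rank one and different ranges.

If $|\lambda|<1$, each of $\N_B(\sigma_\pm)$ is bounded by a multiple of the other. The degrading map would then force
$\N_E(\sigma_\pm)$ to have the same support, which is false. Thus $|\lambda|=1$, and $W_a$ commutes with $W_{f+f'}$ for
all $f,f'\in S$. It follows that $S+S$ generates a commuting subgroup. Such a subgroup has at most $2^m$ elements, and
$S$ lies in one of its cosets. The equality $H(p)=m$ forces the stated form. \qed

\subsection{Proof of Theorem \ref{thm:collapse}}

Let $\N_B'$ and $\N_E'$ be the restrictions of $\N_B^{\otimes n}$ and $\N_E^{\otimes n}$ to the support of $\rho$. Then
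$Q(\N_E')=0$, and $\rho$ is a full rank input with zero coherent information. We apply Proposition \ref{prop:half} with
$B$ and $E$ exchanged. Case (b) is excluded by assumption, so $\N_E'$ reaches fidelity one half. Every state attainable
with $\N_E'$ is attainable with $\N_E$, so $\N_E$ also reaches fidelity one half. Proposition \ref{prop:activation} now
gives $I(F;E^m)\le I(F;B^m)$ for all $m$ and all inputs. Taking $F$ classical shows that $C_p(\N_E)=0$. \qed

\subsection{Proof of Theorem \ref{thm:nonadd}}

We use the PPT private bit of Horodecki et al.~\cite{hphh} to embed a classical-quantum wire-tap channel in a more
capable channel. The gain then comes from a repetition code, as in the nonadditivity examples of \cite{srs,tikku}.

{\em The channel.} The input consists of a qubit with basis $\ket z$, $z\in\{0,1\}$, and a shield $\mathbb{C}^d$.
With $\zeta=e^{2\pi\sqrt{-1}/d}$, define isometries from the shield to $B_1E_1$ by
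\[
V_0\ket i=\frac1{\sqrt d}\sum_j\ket{i,j}_{B_1}\ket j_{E_1},\qquad
V_1\ket i=\frac1{\sqrt d}\sum_j\zeta^{ij}\ket{j,i}_{B_1}\ket j_{E_1}.
\]
They satisfy
\begin{equation}
\label{eq:shield}
\Tr_{B_1}[V_zXV_z^*]=(\Tr X)\frac Id,\qquad
\Tr_{E_1}\Big[V_z\frac IdV_z^*\Big]=\frac I{d^2}.
\end{equation}
The cross term ${\cal T}(X)=\Tr_{B_1}[V_0XV_1^*]$ is given by ${\cal T}(\ket i\bra j)=d^{-1}\zeta^{-ij}\ket j\bra i$.

Let ${\cal G}_0$ apply the isometry $\sum_z\proj z\otimes V_z$ and trace out $B_1$. Let ${\cal G}_1$ measure in the basis
$\ket{z,i}$ and output $\ket{1-z,i}$. Put ${\cal G}=(1-\delta){\cal G}_0+\delta{\cal G}_1$ with $\delta=1/(\sqrt d+1)$, so
that $(1-\delta)/\sqrt d=\delta$. Order the partially transposed Choi matrix of ${\cal G}$ by the values of the input and
output qubits. It is the direct sum of two blocks $(1-\delta)I/d$, for the values $00$ and $11$, and the block
\[
\delta\begin{pmatrix}P&J\\J^*&P\end{pmatrix},\qquad P=\sum_i\proj{ii},\qquad
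J=\frac1{\sqrt d}\sum_{i,j}\zeta^{-ij}\ket{ii}\bra{jj},
\]
for the values $01$ and $10$. Since $J$ is unitary on the range of $P$, the channel ${\cal G}$ is PPT.

Put $q=10^{-3}$, $\alpha=2\ln2\cdot h(q)<0.016$ and $\ket{\phi_z}=\sqrt{1-q}\ket0+(-1)^z\sqrt q\ket1$. Define orthonormal
vectors on $B_2E_2$ by
\[
\ket{\Omega_z}=\frac{\ket0\ket z+\ket1\ket{1-z}}{\sqrt2}\otimes
\big(\sqrt{1-\alpha}\,\ket e\ket0+\sqrt\alpha\,\ket z\ket1\big)\otimes\ket{\phi_z},
\]
where $\ket e$ is orthogonal to $\ket0$ and $\ket1$. In each of the first two factors, the left system belongs to $B_2$ and
the right system to $E_2$. The last factor belongs to $E_2$. Let $\beta_z$ and $\eta_z$ be the marginals of $\Omega_z$ on
$B_2$ and $E_2$. Let ${\cal P}$ apply $\ket z\mapsto\ket{\Omega_z}$ and trace out $B_2$. We set
$\N_E=({\cal P}\otimes\id)\circ{\cal G}$. This channel is PPT, so its complement $\N_B$ is more capable.

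Let $\N_B^0,\N_E^0$ be the pair obtained with ${\cal G}_0$ in place of ${\cal G}$. Its isometry is
$\ket{z,i}\mapsto\ket{\Omega_z}\otimes V_z\ket i$. The coherent information of $n$ uses equals $H(RE^n)-H(E^n)$ for a
purifying reference $R$ of dimension at most $(2d)^n$. The channels $\N_E$ and $\N_E^0$ are within $2\delta$ in diamond norm,
and $\delta\log d\to0$. By the Alicki--Fannes inequality \cite{af}, replacing $\N_B$ by $\N_B^0$ changes the coherent
information of one or two uses by $o(1)$ as $d\to\infty$, uniformly in the input. It thus suffices to prove for $\N_B^0$ a gap
that is independent of $d$.

{\em One use.} Write the input as $\sum_{z,z'}\ket z\bra{z'}\otimes X_{zz'}$. Put $p_z=\Tr X_{zz}$, and let $\beta_p$,
$\eta_p$, $\phi_p$ be the $p$-averages of $\beta_z$, $\eta_z$, $\proj{\phi_z}$. We have
\[
\|{\cal T}(X_{01})\|_1\le\sqrt d\,\|{\cal T}(X_{01})\|_2=d^{-1/2}\|X_{01}\|_2\le d^{-1/2}.
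\]
By Eq.~(\ref{eq:shield}), the state of $E_2E_1$ is therefore within $2d^{-1/2}$ of $\eta_p\otimes I/d$ in trace norm. Likewise,
the state of $B_2$ is within $2d^{-1/2}$ of $\beta_p$. Using $H(B_1B_2)\le2\log d+H(B_2)$ and the Fannes inequality, we get,
uniformly in the input,
\[
I_c(A\rangle B)\le\log d+H(\beta_p)-H(\eta_p)+o(1)=\log d+\alpha H(p)-H(\phi_p)+o(1).
\]
A qubit state with Bloch radius $r$ has entropy $1-\sum_{k\ge1}r^{2k}/[2k(2k-1)\ln2]$, which is concave in $r^2$. Let
$s=p_0-p_1$. The series gives $H(p)\le1-s^2/(2\ln2)$. The squared Bloch radius of $\phi_p$ is affine in $s^2$, and $H(\phi_p)$
equals $h(q)$ at $s=0$ and $0$ at $s^2=1$. Concavity gives $H(\phi_p)\ge(1-s^2)h(q)$. By the choice of $\alpha$,
\begin{equation}
\label{eq:one}
Q^{(1)}(\N_B^0)\le\log d+\alpha-h(q)+o(1).
\end{equation}

{\em Two uses.} Send the same uniformly random bit $z$ in both uses, with maximally mixed shields. By Eq.~(\ref{eq:shield}),
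the systems $B_1$ contribute $4\log d$ to the entropy of the receiver, and the systems $E_1$ contribute $2\log d$ to that of the
environment. The Bell pairs and the erasure flags contribute $2+2h(\alpha)$ to each side. The receiver sees $z$ with probability
$2\alpha-\alpha^2$. The environment also holds the uniform mixture of $\ket{\phi_z}^{\otimes2}$, whose smaller nonzero eigenvalue
is $2q(1-q)$. Thus
\begin{equation}
\label{eq:two}
Q^{(1)}((\N_B^0)^{\otimes2})\ge2\log d+2\alpha-\alpha^2-h(2q(1-q)).
\end{equation}
The quantity $2h(q)-h(2q(1-q))$ is the entropy of two independent Bernoulli($q$) bits given their parity, so it is at least
$2q(1-q)$. Eqs.~(\ref{eq:one}) and (\ref{eq:two}) now give
\[
Q^{(1)}(\N_B^{\otimes2})-2Q^{(1)}(\N_B)\ge2q(1-q)-\alpha^2-o(1)>10^{-3}
\]
for large $d$. The two equalities in the theorem hold because $\N_B$ is more capable \cite{watanabe}. \qed

\section{Conclusion}
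\label{sec:conc}

We have shown that a finite-dimensional channel with zero coherent information at a full rank input has positive quantum
capacity unless it is equivalent to its environment. This determines the equality cases of the more capable order, and the
channels for which neither output has positive quantum capacity. For more capable channels, the positivity of the capacities can
be decided from a single use, although their value can require regularization.

We have not given explicit rates or block lengths in Theorem \ref{thm:main}, nor estimated how far the region of positive capacity
extends beyond the zero of the hashing bound. It also remains open whether the ratio $Q/Q^{(1)}$ is bounded on the more capable
channels of positive capacity.

\end{document}
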